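# Nonlinear reconciliation: A classification of error reduction theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconciling forecasts onto linear constraints never increases their squared error, whatever the outcome. For nonlinear constraints, the known guarantees cover only some base forecasts or some outcomes. We determine when the unconditional guarantee can be recovered by changing how each series is scored. For irreducible constraints with at least two degrees of freedom, this is possible if and only if the constraint manifold can be parametrized by a convex set so that every series is monotone along every segment. We also find all the losses that work, assuming neither convexity nor differentiability of the loss. The positive cases include every system of sums and ratios of sums, such as mortality and unemployment hierarchies. There, once the squared error of each rate is weighted by its realized denominator, reconciliation is a convex program and satisfies a Pythagorean theorem. In contrast, no series-wise loss gives a guarantee for the paraboloid, for a generic monotone surface, or for the aggregation of active, reactive and apparent power.

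## 1 Introduction

Forecasts of related quantities are often produced separately, and then violate identities that the data satisfy. Reconciliation replaces them with coherent forecasts. Under linear identities this costs nothing: the orthogonal projection is at least as close to every possible outcome as the base forecast.

For the root mean squared error (RMSE), this guarantee fails on every nonconvex set. If the base forecast is an incoherent average of two outcomes, any other point is farther from one of them. The RMSE, however, is only one way to score a series. Forecasters also use absolute, percentage and logarithmic errors, deviances, and volume-weighted errors. This paper answers the following question: for which constraints can the individual series be scored so that reconciliation never hurts?

### 1.1 Linear reconciliation

Least squares reconciliation was developed by Hyndman et al. (2011) and Wickramasuriya et al. (2019). Its distance-reducing property is Theorem 3.1 of Panagiotelis et al. (2021). Van Erven and Cugliari (2015) proved such a guarantee for convex constraint sets and Bregman losses. Kolassa (2023) observed that the optimal forecasts under absolute and percentage errors are generally incoherent. Hu and Kang (2026) study this conflict for quantiles, and for means under curved constraints.

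### 1.2 Non-linear reconciliation

Nespoli et al. (2025) prove RMSE reduction for constraints with convex sublevel or superlevel sets, when the base forecast lies on the favourable side. They show that least squares forecasts can systematically lie on the other side, and they therefore estimate the probability of a reduction. Girolimetto et al. (2025) treat the convex case too, and for general constraints find a ball of outcomes on which projection helps. Their applications combine sums with ratios, which taking logarithms cannot linearize together. Biswas et al. (2026) develop probabilistic methods. To our knowledge, no earlier work determines which constraints admit an unconditional guarantee.

Our positive results build on two older ideas. The first is de Finetti's (1974) dominance argument for conditional previsions, where an error is charged only if the conditioning event occurs; see also Schervish et al. (2009). The second is the construction of a scoring function by integrating the equations of level sets (Osband, 1985; Lambert et al., 2008; Steinwart et al., 2014). Scores for ratios of expectations appear in Gneiting (2011) and Frongillo and Kash (2015). The main new result is the converse.

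### 1.3 Contributions

1. In Sections 3.1 and 3.2 we prove error reduction theorems, with no condition on the base forecast, for sums and ratios (Theorem 1) and for the larger class of *straightenable* manifolds (Theorem 2).
2. In Section 3.3 we prove that no other irreducible manifolds and no other losses have this property (Theorem 3).
3. In Section 3.4 we specialize the classification to the losses in common use.
4. In Section 4 we exhibit constraints for which every series-wise loss and every reconciliation method fail.

## 2 Nonlinear reconciliation problem

The outcomes of $n$ series lie on a connected embedded $C^1$ submanifold $M\subset\mathbb R^n$ of dimension $d$. It need not be closed, so positivity constraints and operating ranges are allowed. Let $I_i$ be the range of the coordinate $z_i$ on $M$, and let $I=\prod_i I_i$.

**Definition 1: Series-wise loss.** *A loss is a function*
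$$L(y,z)=\sum_{i=1}^n\ell_i(y_i,z),\qquad y\in I,\ z\in M,$$
*where each $\ell_i(t,z)\ge0$ is continuous, vanishes exactly when $t=z_i$, and does not decrease as $t$ moves away from $z_i$ on either side.*

The term $\ell_i$ may depend on the whole outcome, but only on the forecast of series $i$. Without this restriction the question would be trivial. On a graph $z_2=g(z_1)$, bottom-up reconciliation always reduces $\|y_1-z_1\|^2+\|y_2-g(y_1)\|^2$, but that quantity never compares $y_2$ with its outcome.

For a nonzero, finitely supported measure $\pi\ge0$ on $M$, the optimal forecasts are
$$A_i(\pi)=\operatorname*{arg\,min}_{t\in I_i}\int\ell_i(t,z)\,d\pi(z),\qquad A(\pi)=\prod_iA_i(\pi).$$
By Definition 1, $A(\pi)$ is a nonempty compact subset of the smallest box containing the atoms of $\pi$. It depends upper semicontinuously on their masses.

**Definition 2: Error reduction and coherent optima.**

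- **(ER)** *For every $\hat z\in I$ and every compact $K\subset M$ there is $\tilde z\in M$ with $L(\tilde z,z)\le L(\hat z,z)$ for all $z\in K$.*
- **(CO)** *For every $\pi$, the set $A(\pi)$ meets $M$.*

The set $K$ appears because $M$ may not be closed: even a positive linear hierarchy can be projected onto a point with a zero entry. Letting $\tilde z$ depend on $K$ only strengthens the negative results.

Taking $\hat z\in A(\pi)$ and $K=\operatorname{supp}\pi$ shows that (ER) implies (CO). The same holds if $\tilde z$ is random and its loss is averaged over the randomization. All our negative results use only (CO), so they cover randomized reconciliation as well.

**Irreducibility.** We call $M$ *irreducible at $y$* if the series cannot be split into two nonempty groups such that $T_yM$ is the product of its projections on the two groups. We call $M$ *irreducible* if this holds at every point. For a hypersurface $f=0$, it means that no partial derivative of $f$ vanishes.

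A set $J$ of indices is a *basis* at $y$ if the differentials $dz_j$, $j\in J$, form a basis of $T_y^*M$. A *circuit* is a minimal set of indices with dependent differentials. Irreducibility says that this matroid is connected. For $d\ge2$ it has two standard consequences (Oxley, 2011, Chapter 4).

- **(M1)** Every index lies in a circuit with at least three elements. In particular, $dz_i\ne0$.
- **(M2)** For a basis $J$, join $j\in J$ to $k\notin J$ when $J-j+k$ is a basis. The resulting graph on all $n$ indices is connected.

## 3 Error reduction theorems

### 3.1 Sums and ratios

Let $B\subset\mathbb R^d$ be open and convex. Suppose that $M$ is the homeomorphic image of $B$ under a map $\zeta$ with
$$\zeta_i(b)=a_i(b)/w_i(b),\qquad a_i,w_i\text{ affine},\quad w_i>0\text{ on }B.$$
Typically $b$ lists the bottom series. Aggregates have constant $w_i$, while rates, shares and average prices do not. Define
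$$L(y,\zeta(b))=\sum_iw_i(b)\,(y_i-\zeta_i(b))^2.\tag{1}$$
Any positive importance weights can be included by rescaling the pairs $(a_i,w_i)$.

**Theorem 1: Sums and ratios.** *For every $\hat z\in\mathbb R^n$, the function*
$$\Phi(b)=\sum_i\frac{(w_i(b)\hat z_i-a_i(b))^2}{w_i(b)}$$
*is strictly convex. If $\tilde b$ minimizes $\Phi$ on a convex set $B_0\subset B$ and $\tilde z=\zeta(\tilde b)$, then*
$$L(\hat z,z)\ge L(\tilde z,z)+L(\hat z,\tilde z)\qquad\text{for all }z\in\zeta(B_0).$$
*If $\tilde b$ is interior to $B_0$, equality holds for all $z\in M$. In every case, some $\tilde z$ in the closure of $M$ satisfies $L(\tilde z,z)\le L(\hat z,z)$ for all $z\in M$.*

**Proof.** We have $\Phi(b)=L(\hat z,\zeta(b))$. For $y\in\mathbb R^n$, the gain from replacing $\hat z$ by $y$ is
$$g_y(b):=L(\hat z,\zeta(b))-L(y,\zeta(b))=\sum_i\big[(\hat z_i^2-y_i^2)w_i(b)-2(\hat z_i-y_i)a_i(b)\big].$$
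It is affine in $b$. Also $g_y(b)\le\Phi(b)$, with equality exactly when $y=\zeta(b)$. Hence $\Phi$ is strictly convex, and $g_{\tilde z}$ is its tangent at $\tilde b$. First-order optimality gives $g_{\tilde z}\ge g_{\tilde z}(\tilde b)=L(\hat z,\tilde z)$ on $B_0$. At an interior minimum the tangent is constant.

For the last claim, exhaust $B$ by increasing compact convex sets. The resulting forecasts are bounded, because their loss at one fixed outcome is bounded. Any limit point has the required property. ∎

The proof is unchanged if the series with constant $w_i$ are scored jointly by a full positive definite weight matrix.

**Example 1: One rate.** Let $z=(D,N,r)$ with $r=D/N$ and $D,N>0$, and let
$$L(y,z)=(y_1-D)^2+(y_2-N)^2+N(y_3-r)^2.$$
The base forecast $\hat z=(16,22,3)$ is the midpoint of the outcomes $(11,2,5.5)$ and $(21,42,0.5)$. Every reconciliation therefore increases the RMSE for one of them. Theorem 1 gives $\tilde z=(18,18,1)$, and for every outcome
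$$L(\hat z,z)-L(\tilde z,z)=(4D-68)+(160-8N)+(8N-4D)=92.$$

### 3.2 Straightenable manifolds

The essential point in the previous proof is that differences of losses are affine in $b$.

**Definition 3: Straightenings and adapted losses.** *A straightening of $M$ is a homeomorphism $\zeta:B\to M$, with $B\subset\mathbb R^d$ open and convex, such that each $\zeta_i$ is weakly monotone along every segment of $B$. A loss is adapted to $\zeta$ if there is a continuous $\omega:M\to(0,\infty)$ such that*
$$b\longmapsto\frac{\ell_i(t,\zeta(b))-\ell_i(s,\zeta(b))}{\omega(\zeta(b))}$$
*is affine for all $i$ and all $s,t\in I_i$.*

**Theorem 2: Straightenable manifolds.** *Let $\zeta$ be a straightening of $M$.*

*I. If no series has a local extremum on $M$, an adapted loss exists.*

*II. For every adapted loss and every $\hat z\in I$, the function $\Phi(b)=L(\hat z,\zeta(b))/\omega(\zeta(b))$ is strictly convex. If $\tilde b$ minimizes it on a convex set $B_0\subset B$ and $\tilde z=\zeta(\tilde b)$, then*
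$$L(\hat z,z)\ge L(\tilde z,z)+\frac{\omega(z)}{\omega(\tilde z)}L(\hat z,\tilde z)\qquad\text{for all }z\in\zeta(B_0).$$
*If $\tilde b$ is interior to $B_0$, equality holds on all of $M$. In particular, the loss has (ER).*

**Proof.** **I.** For $t\in I_i$, the sets $\{\zeta_i<t\}$ and $\{\zeta_i>t\}$ are nonempty, open, convex and disjoint. Choose an affine function $v_{i,t}$ that is positive on the first and negative on the second. A point with $\zeta_i=t$ and $v_{i,t}\ne0$ would be a local extremum. Hence
$$\operatorname{sign}v_{i,t}(b)=\operatorname{sign}(t-\zeta_i(b)).\tag{2}$$
Normalize the coefficient vector of $v_{i,t}$ to unit length, which makes it unique. Any limit point of $v_{i,s}$ as $s\to t$ separates the same two sets, so $v_{i,t}$ is continuous in $t$. By (2),
$$\ell_i(t,\zeta(b))=\int_{\zeta_i(b)}^tv_{i,s}(b)\,ds\tag{3}$$
defines a loss, and it is adapted with $\omega=1$.

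**II.** Dividing $L$ by $\omega$, we may assume $\omega=1$. The gains $g_y(b)=L(\hat z,\zeta(b))-L(y,\zeta(b))$ are affine in $b$ and continuous in $y$. As before, they show that $\Phi$ is strictly convex.

For $b\in B_0$ and $0<\varepsilon<1$, put $b_\varepsilon=\tilde b+\varepsilon(b-\tilde b)$ and $g^\varepsilon=g_{\zeta(b_\varepsilon)}$. Then
$$g^\varepsilon(b_\varepsilon)=\Phi(b_\varepsilon)\ge\Phi(\tilde b)\ge g^\varepsilon(\tilde b).$$
Since $g^\varepsilon$ is affine, $g^\varepsilon(b)\ge g^\varepsilon(\tilde b)$. Letting $\varepsilon\to0$ gives the inequality. An affine function with an interior minimum is constant, which gives the equality. For (ER), take $B_0=\operatorname{conv}\zeta^{-1}(K)$. ∎

**Example 2: Clearing prices.** Let $b$ list the coefficients of the excess demand curves of several zones. Suppose that the curve $D(p;b)$ of each zone, or union of zones, is linear in $b$, is continuous and strictly decreasing in $p$, and has a zero. The clearing price is below $t$ exactly when $D(t;b)<0$, and above $t$ exactly when $D(t;b)>0$. So $b$ straightens the system of coefficients, aggregates and prices, although the prices need not be ratios. With $v_{i,s}=-D(s;\cdot)$, formula (3) scores a price forecast by the area under the excess demand curve between it and the realized price.

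### 3.3 General manifolds

**Theorem 3: Classification.** *Let $M$ be irreducible, with $d\ge2$. For a loss $L$ the following are equivalent:*

1. *$L$ has (ER);*
2. *$L$ has (CO);*
3. *$L$ is adapted to a straightening of $M$.*

*Consequently, $M$ admits a loss with (ER) if and only if it is straightenable.*

The assumption $d\ge2$ is needed. On the diagonal of $\mathbb R^n$, averaging the base forecasts never increases the total absolute error, which is not an adapted loss.

The proof recovers the straightening from the loss. For a nonempty open $U\subset M$, define a space of continuous functions on the whole of $M$:
$$F_U=\operatorname{span}\{\ell_i(t,\cdot)-\ell_i(s,\cdot):\ 1\le i\le n,\ s,t\in z_i(U)\}.$$
For a general loss this space is infinite-dimensional. The main step, proved in Appendix A, is that coherence makes it as small as possible.

**Lemma 1: Dimension bound.** *Let $d\ge2$, let $L$ have (CO), and let $M$ be irreducible at $y$. Then $\dim F_U\le d+1$ for some neighbourhood $U$ of $y$.*

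**Lemma 2: Evaluation.** *Suppose $\dim F_U\le d+1$, and let $e(z)\in F_U^*$ be evaluation at $z\in M$. Then $\dim F_U=d+1$, and $(r,z)\mapsto re(z)$ is a homeomorphism of $(0,\infty)\times U$ onto an open cone in $F_U^*$.*

**Proof.** Suppose $re(z)=r'e(z')$ with $z,z'\in U$. Applying both sides to $\ell_i(z_i',\cdot)-\ell_i(z_i,\cdot)$ gives
$$r\ell_i(z_i',z)=-r'\ell_i(z_i,z').$$
Both sides must vanish, so $z=z'$. Some series is nonconstant on $U$, so $e(z)\ne0$ and $r=r'$. The map is thus a continuous injection of a $(d+1)$-manifold, and invariance of domain applies. ∎

**Proof of Theorem 3.** Section 2 gives 1 ⇒ 2. Theorem 2 gives 3 ⇒ 1 and, by (M1), an adapted loss for every straightening. It remains to prove 2 ⇒ 3.

By Lemmas 1 and 2, every point has a neighbourhood $U$ for which $F_U$ has dimension $d+1$ and does not change when $U$ shrinks. Overlapping neighbourhoods give the same space. Since $M$ is connected, all of them give one space $F$. The class of $\ell_i(t,\cdot)$ modulo $F$ is locally constant in $t\in I_i$, hence constant. So $F_M=F$. By Lemma 2,
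$$C=\{re(z):r>0,\ z\in M\}$$
is an open cone in $F^*$.

We show that $C$ is convex. For $y\in M$, consider the convex cone
$$K_y=\{\xi\in F^*:\ \xi(\ell_i(t,\cdot)-\ell_i(y_i,\cdot))\ge0\text{ for all }i,t\}.$$
We have $e(z)\in K_y$ exactly when $z=y$. If $\xi\in K_y$, then $e(y)+\varepsilon\xi\in K_y\cap C$ for small $\varepsilon>0$, so $\xi$ is a multiple of $e(y)$. The multiple is nonnegative, because $\ell_i(t,y)>0$ for $t\neq y_i$.

Every point of $\operatorname{conv}C$ has the form $\int e\,d\pi$, and (CO) says that it lies in some $K_y$. Therefore $\operatorname{conv}C\subset C\cup\{0\}$. If the open cone $\operatorname{conv}C$ contained $0$, we would have $C=F^*\setminus\{0\}$. Then $M$ would be compact and $z_1$ would have a critical point, contrary to (M1). Hence $C$ is convex.

Since $C$ is open, convex and omits $0$, some $\omega\in F$ is positive on it. Put
$$B=\{\xi\in C:\xi(\omega)=1\},\qquad \zeta\big(e(z)/\omega(z)\big)=z.$$
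This is a homeomorphism from an open convex subset of a $d$-dimensional affine space onto $M$. For $f\in F$, the quotient $f(\zeta(b))/\omega(\zeta(b))=b(f)$ is affine in $b$.

Finally, for fixed $s$, the value $\zeta_i(b)$ is the unique minimizer of $t\mapsto b(\ell_i(t,\cdot)-\ell_i(s,\cdot))$. So the level sets of $\zeta_i$ are convex. A continuous function with convex level sets is monotone along segments. Thus $\zeta$ is a straightening and $L$ is adapted to it. ∎

### 3.4 Applicability to common losses

In this subsection $M$ is irreducible and $d\ge2$. The first corollary shows that Theorem 1 is the only error reduction theorem for squared errors.

**Corollary 1: Squared and absolute errors.** *A loss $\sum_iw_i(z)(y_i-z_i)^2$ has (ER) if and only if, after dividing it by a positive continuous function of $z$, the manifold and the loss are as in Theorem 1. A loss with even one term of the form $w(z)|y_i-z_i|$ never has (ER).*

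**Proof.** For squared error, the loss differences of series $i$ span $w_i$ and $w_iz_i$. So the loss is adapted exactly when $w_i/\omega$ and $w_iz_i/\omega$ are affine in $b$. For absolute error, the differences span an infinite-dimensional space, while those of an adapted loss span at most $d+1$ dimensions. ∎

**Corollary 2: Losses that see only their own series.** *Suppose that $\ell_i(t,z)$ depends on $z$ only through $z_i$. Then $L$ has (ER) if and only if there are continuous strictly monotone functions $\phi_i$ such that:*

- *the image of $M$ under $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))$ is a relatively open convex subset of an affine subspace;*
- *every difference $\ell_i(t,z)-\ell_i(s,z)$ is an affine function of $\phi_i(z_i)$.*

The second condition says that $\ell_i$ is a Bregman loss in the transformed series.

**Proof.** Under these conditions $\phi^{-1}$ is a straightening and $L$ is adapted to it.

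Conversely, use the notation of the proof of Theorem 3. Let $F_i\subset F$ be spanned by the loss differences of series $i$, and define $N(re(z))=r$ on $C$. Suppose that $re(z)$ and $r'e(z')$ agree on $F_i$. Then $z_i=z_i'$, as in Lemma 2. By hypothesis $e(z)$ and $e(z')$ then have the same nonzero restriction to $F_i$, so $r=r'$.

Thus $N$ is locally invariant under translations by $\sum_iF_i^\perp=(\bigcap_iF_i)^\perp$. It is not locally constant, so $\bigcap_iF_i\ne0$. A function in this intersection is a function of each single series. Near every point, two of the series belong to a coordinate system, so the function is constant. Hence $1\in F_i$ for all $i$, and we may take $\omega=1$.

Each element of $F_i$ is now affine on $B$ and constant on the level sets of $\zeta_i$, which are hyperplane sections by (2). So $\dim F_i\le2$. Since $F_i$ distinguishes the values of $z_i$, we get $F_i=\operatorname{span}(1,\phi_i(z_i))$ with $\phi_i$ continuous and injective. As $F=\sum_iF_i$, the set $\phi(M)$ is an injective affine image of $B$. ∎

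Consider two regions with deaths $D_k$, exposures $N_k$, their totals, and the rates $D_k/N_k$. An affine $\phi(M)$ would make each sum and each ratio a Pexider equation. The continuous local solutions of $\alpha_0(x+y)=\alpha_1(x)+\alpha_2(y)$ are affine (Radó and Baker, 1987). The transformation of $D_1$ would therefore be both affine and logarithmic, which is impossible. For this system, some term of the loss must depend on the outcomes of other series, as in (1).

| Allowed losses | Manifolds that admit (ER) |
|---|---|
| Squared error with constant weights | Convex pieces of affine subspaces |
| Any loss $\ell_i(y_i,z_i)$ | The same, after transforming each series |
| Squared error with outcome-dependent weights | Ratios of affine functions on a convex set |
| Any series-wise loss | Straightenable manifolds |

*Table 1: The classification for irreducible manifolds with $d\ge2$.*

## 4 Constraints with no error reduction theorem

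### 4.1 Hypersurfaces

The first obstruction is global. It holds in any codimension and needs irreducibility at only one point.

**Corollary 3: Folds.** *Let $d\ge2$, let $M$ be irreducible at $y$, and let $J$ be a basis at $y$. If $z_J=y_J$ for some other point $z\in M$, then no loss has (ER).*

**Proof.** Suppose that a loss has (ER). Take $U$ from Lemma 1, small enough that the coordinates in $J$ are injective on it. By Lemma 2, for small $\varepsilon>0$ we have $e(y)+\varepsilon e(z)=re(y')$ with $y'\in U$. Comparing minimizers for $i\in J$ gives $y'_J=y_J$, so $y'=y$.

Hence $e(z)=ce(y)$. Here $c>0$, because $\ell_i(\cdot,z)$ has a strict minimum at $y_i$ for $i\in J$. It follows that every $\ell_k(\cdot,z)$ has a strict local minimum at $y_k$. Definition 1 then forces $z=y$, a contradiction. ∎

This excludes every graph $z_3=g(z_1,z_2)$ over $\mathbb R^2$ such that $g\to\infty$ as $|z_1|\to\infty$ and both partial derivatives are nonzero at some point. The paraboloid and the Rosenbrock, Himmelblau and Rastrigin surfaces, used as tests by Nespoli et al. (2025), are of this kind.

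Restricting to a small monotone piece does not help in general.

**Corollary 4: Generic surfaces.** *Among the functions $g\in C^1([0,1]^2)$ with positive partial derivatives, a residual set has the following property: no connected open piece of the graph of $g$ admits a loss with (ER).*

**Proof.** We use a counting argument in the tradition of Hilbert's thirteenth problem. Suppose that a piece is straightenable, and view the functions in (2) as vectors in $\mathbb R^3$. Let $b$ correspond to the point over $(x,y)$. The cross product $v_{1,x}\times v_{2,y}$ is a nonzero multiple of $(1,b)$, and by continuity the multiple has constant sign. So, up to one overall sign,
$$\operatorname{sign}(t-g(x,y))=\operatorname{sign}\det(v_{1,x},v_{2,y},v_{3,t}).$$

Take a grid $(x_j,y_k)$, $1\le j,k\le N$, in the piece, and levels $t_2,\dots,t_{2N}$. The signs of $t_{j+k}-g(x_j,y_k)$ then form a sign pattern of $N^2$ fixed cubic polynomials in at most $12N$ variables. By Warren (1968), $m\ge q$ polynomials of degree at most $D$ in $q$ variables have at most $(4eDm/q)^q$ patterns of nonzero signs. Here the bound is $(eN)^{12N}$, which is less than $2^{N^2}$ for large $N$. Fix such an $N$ and a pattern that cannot occur.

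Given $g$ and an open square, an arbitrarily small $C^1$ change makes $g$ affine on a smaller square. Choose there a grid and levels with $g(x_j,y_k)=t_{j+k}$. Arbitrarily small bumps produce the forbidden pattern, which persists under small perturbations. So the functions showing this pattern inside a given square contain an open dense set. Intersect over all rational squares and apply Theorem 3. ∎

### 4.2 Manifolds with codimension > 1

Consider the active, reactive and apparent powers of two feeders and of their sum:
$$P_0=P_1+P_2,\qquad Q_0=Q_1+Q_2,\qquad S_k=\sqrt{P_k^2+Q_k^2}\quad(k=0,1,2).$$
With the ratios $Q_k/P_k$ in place of $S_k$, Theorem 1 would apply.

**Corollary 5: Apparent power.** *No connected open piece of this manifold, within the region $P_k,Q_k>0$, admits a loss with (ER).*

**Proof.** The three series of each equation form a circuit, and these five circuits connect all nine series. So the piece is irreducible, and by Theorem 3 it suffices to exclude a straightening. Given one, view $B$ as a slice of an open convex cone in $\mathbb R^5$. The functions $v_{i,t}$ become linear forms. Let $G_i$ be their span over $t$.

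By Lemma 3 in the appendix, the three spaces $G_i$ of each equation lie in a common three-dimensional space. The series $P_k$ occurs in two equations, and the two spaces differ. Indeed, the forms of $P_1,P_2,Q_k$ through one point take all sign patterns, so they are independent. They vanish at that point, while other forms in $G_{P_1}$ do not. The sum of the two spaces therefore has dimension at least four.

It follows that $\dim G_{P_k}=2$, and likewise $\dim G_{Q_k}=2$. These six planes are distinct, since the series have different level sets. Shrink the piece so that the forms used in the ratios below do not vanish. A ratio of two independent forms in one plane is a continuous injective function of the corresponding series. Any two such ratios are related by a Möbius map.

The three planes $G_{P_k}$ either share a line or meet pairwise in three independent lines. Accordingly, we can choose ratios $\alpha_k$ with
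$$\alpha_0(P_1+P_2)=\alpha_1(P_1)+\alpha_2(P_2)\quad\text{or}\quad\alpha_0(P_1+P_2)=\alpha_1(P_1)\,\alpha_2(P_2).$$
By Pexider's equation, $\alpha_1$ is a nonconstant affine or real exponential function. The same holds for a ratio $\beta_1(Q_1)$.

Now write $G_{P_1}=\langle h,f\rangle$ and $G_{Q_1}=\langle h,g\rangle$. A level set $S_1=s$ has an equation $\lambda f+\mu g+\nu h=0$. Here $\lambda\mu\ne0$, since neither $P_1$ nor $Q_1$ is constant on it. Hence $\beta_1(s\sin\theta)$ is a Möbius function of $\alpha_1(s\cos\theta)$ for $\theta$ in an interval. Both sides are meromorphic, so the identity holds for all $\theta$. One side is even in $\theta$ and the other is not, a contradiction. ∎

## 5 Note on nomograms and webs

The level sets of the $n$ series form a *web* on $M$, and a straightening maps all its leaves into hyperplanes. Linearization of smooth webs is a classical subject (Blaschke and Bol, 1938).

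For three series and one constraint, projective duality turns the three families of lines into three graduated curves. Locally, three values are coherent exactly when their marks are collinear. This is an alignment nomogram, the object studied by Gronwall (1912). Theorem 3 thus says that, near an irreducible point, a relation between three series has an error reduction theorem exactly when it can be drawn as a nomogram. Formula (3) reads the loss off its three scales.

## 6 Conclusions

For irreducible constraints with at least two degrees of freedom, unconditional error reduction, coherence of optimal forecasts and adaptedness to a straightening are the same property. Whenever it holds, reconciliation is a convex problem in the straightened coordinates and obeys a Pythagorean theorem. Hierarchies of counts and rates fall on the positive side, provided the rates are weighted by their realized denominators. These guarantees concern the adapted loss, not the RMSE. For the constraints of Section 4, conditional or probabilistic statements, such as those of Nespoli et al. (2025), cannot be avoided by any change of series-wise loss.

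### 6.1 Future research directions

We have not given an algorithm that decides whether a given manifold is straightenable. Another question is how to choose among the adapted losses using the covariance of the base errors, as is done in the linear case. For manifolds that are not straightenable, it would be useful to find the loss with the smallest worst-case violation.

## A Appendix

### A.1 A trisecant lemma without smoothness

The classical trisecant lemma says that an irreducible complex algebraic curve is planar if its general chord meets it a third time. Step 3 below adapts the tangent argument behind that lemma. Steps 1 and 2 supply the regularity it needs. We write $v[x]$ for the value of a linear form $v$ at $x$.

**Lemma 3: Level hyperplanes.** *Fix a connected matroid of rank $d\ge2$ on $\{1,\dots,n\}$. Let $U\subset\mathbb R^n$ be a $d$-manifold on which $z\mapsto z_J$ is injective for every basis $J$. Let $\Omega\subset\mathbb R^N$ be an open convex cone. Let $T:\Omega\to U$ be a continuous surjection, constant on rays, with each $T_i$ monotone along segments.*

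*Then every nonempty level set of every $T_i$ has the form $\Omega\cap\ker v$, and all these linear forms $v$ lie in one space of dimension $d+1$.*

**Proof.** By invariance of domain, the maps $z\mapsto z_J$ are open on $U$. Every index lies in a basis, so each coordinate is an open map too.

**Step 1: Level sets are hyperplane sections.** For $t\in z_i(U)$, call a linear form a *separator* of $(i,t)$ if it is positive on $\{T_i<t\}$ and negative on $\{T_i>t\}$. These sets are nonempty disjoint open convex cones, so a separator $v$ exists. Moreover $\emptyset\ne\Omega\cap\ker v\subset\{T_i=t\}$.

Call $(i,t)$ *thick* if $\{T_i=t\}$ has interior, and *thin* otherwise. In the thin case, convexity forces $\{T_i=t\}=\Omega\cap\ker v$.

In the thick case, we can choose $v$ so that $\Omega\cap\ker v$ lies in the interior of the level set. To see this, separate complementary convex cones to write, within $\Omega$,
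$$\{T_i<t\}=\{v^->0\},\qquad\{T_i>t\}=\{v^+<0\}.$$
By thickness, $v^-$ and $v^+$ are independent. They have no common zero in $\Omega$, since the pattern $v^->0>v^+$ never occurs. So $v=v^-+v^+$ is a separator, and $v^-<0<v^+$ at each of its zeros in $\Omega$, as required.

Fix $z\in U$ and a basis $J$, and choose separators $v_j$ of $(j,z_j)$, $j\in J$, in this way. They take all $2^d$ strict sign patterns on $\Omega$, because $T$ is onto and $z\mapsto z_J$ is open. A convex set that meets every open orthant contains the origin in its interior. So the $v_j$ are independent and have a common zero in $\Omega$.

Near this zero, the convex fibre $T^{-1}(z)=\bigcap_{j\in J}\{T_j=z_j\}$ is cut out by the thin separators alone. Its codimension therefore equals the number of thin indices in $J$. This number cannot depend on $J$. By (M2), the pairs $(i,z_i)$ are either all thin or all thick.

If they are all thick, the fibre has interior. Fibres are disjoint, so this happens for at most countably many $z$. But a single thick pair $(i,t)$ would make it happen at every $z\in U$ with $z_i=t$, and there are uncountably many such points because $d\ge2$. So every pair is thin.

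It follows that unit separators are unique, and hence continuous in $t$. For $x\in\Omega$, the $n$ separators at $T(x)$ all vanish on a fibre of codimension $d$. They span a $d$-dimensional space $E_x$, and those indexed by any basis form a basis of $E_x$.

**Step 2: The hyperplanes vary in a Lipschitz way.** Fix $p\in\Omega$ and a vector $u$ transversal to the $n$ level hyperplanes through $p$. Each function $s\mapsto T_i(p+su)$ is strictly monotone, since a hyperplane containing two points of this line would contain $p$ and $u$. For small $s$, let $v_i(s)$ be the form whose kernel is the level hyperplane through $p+su$, normalized by $v_i(s)[u]=1$. It is continuous in $s$, and $v_i(s)[p]=-s$.

This hyperplane meets the line $x+\mathbb Ru$ at $x-v_i(s)[x]u$. For some $\rho>0$, that point lies in $\Omega$ whenever $\|x-p\|\le\rho$ and $s$ is small. Distinct level sets are disjoint. So for $s\ne s'$, the form $v_i(s)-v_i(s')$ has no zero in this ball. Its value at $p$ is $s'-s$, which gives
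$$\|v_i(s)-v_i(s')\|\le|s-s'|/\rho.$$
Consequently, for $\|x-p\|\le\rho/2$,
$$-\frac32\le\frac{(v_i(s)-v_i(s'))[x]}{s-s'}\le-\frac12.\tag{4}$$

Near $p$, define the continuous function $\sigma_i$ by $T_i(x)=T_i(p+\sigma_i(x)u)$, and put $V_i(x)=v_i(\sigma_i(x))$. Since $V_i(x)[x]=0$,
$$(V_i(x')-V_i(x))[x']=-V_i(x)[x'-x].\tag{5}$$
By (4) and (5), $\sigma_i$ is Lipschitz, and it is bi-Lipschitz along lines parallel to $u$.

Call $x$ *good* if every $v_i$ is differentiable at $\sigma_i(x)$. On each line parallel to $u$, almost every point near $p$ is good. At a good point, (5) shows that $\sigma_i$ and $V_i$ are differentiable, with
$$\partial_wV_i=-V_i[w]\,q_i,\qquad q_i=\frac{v_i'(\sigma_i(x))}{v_i'(\sigma_i(x))[x]}.\tag{6}$$
All forms in $E_x$ vanish at $x$, whereas $q_i[x]=1$. So $q_i\notin E_x$.

**Step 3: The derivatives add only one dimension.** Fix a basis, say $J=\{1,\dots,d\}$. For $k\notin J$ write $V_k=\sum_{j\in J}c_{kj}V_j$. The coefficients are differentiable at good points by Cramer's rule. By Step 1, $c_{kj}\ne0$ whenever $J-j+k$ is a basis.

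At a good point, differentiate this relation in a direction $w$ with $V_j[w]=1$ and $V_l[w]=0$ for $l\in J\setminus\{j\}$. By (6),
$$c_{kj}(q_k-q_j)\in E_x.$$
By (M2), all the $q_i$ are congruent modulo $E_x$. Thus $H_x=E_x+\mathbb Rq_i$ has dimension $d+1$ and does not depend on $i$.

**Step 4: This space is constant.** Choose a complement $W$ of $\bigcap_{j\in J}\ker V_j(p)$ that contains $u$. For $s$ in a small cube about $0\in\mathbb R^d$, let $x(s)\in p+W$ solve $v_j(s_j)[x]=0$, $j\in J$. Then $\sigma_j(x(s))=s_j$. Almost every point of $p+W$ near $p$ is good, and the Lipschitz map $(\sigma_1,\dots,\sigma_d)$ sends null subsets of $p+W$ to null sets. So $x(s)$ is good for almost every $s$.

For almost every fixed $s_1$, consider
$$\operatorname{span}\big(v_1(s_1),\dots,v_d(s_d),v_1'(s_1)\big)$$
as a function of $(s_2,\dots,s_d)$. The listed forms are independent throughout the cube, by Step 1 and (4). They are Lipschitz, and by Step 3 their partial derivatives lie in their span almost everywhere. The orthogonal projector onto the span is therefore locally Lipschitz with zero derivative almost everywhere, so it is constant.

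Hence $H_{x(s)}$ agrees almost everywhere with a function of $s_1$ alone. By symmetry it also agrees almost everywhere with a function of $s_2$ alone. By Fubini's theorem it equals one space $H(p)$ almost everywhere. By continuity, $E_{x(s)}\subset H(p)$ for every $s$ in the cube.

The points $T(x(s))$ fill a neighbourhood of $T(p)$. So $H(p)$ contains the separators of all pairs $(i,t)$ with $t$ near $T_i(p)$. However small that neighbourhood is, these separators span $H(p)$, because they span $E_p$ and include a form that does not vanish at $p$. Thus $H(p)$ is locally constant in $p$. Since $\Omega$ is connected, it is constant. ∎

### A.2 Proof of Lemma 1

Bases and circuits are taken at $y$. For each circuit $\Gamma$, write its relation as $\sum_{i\in\Gamma}c_i\,dz_i=0$, with $\min_{i\in\Gamma}|c_i|=1$. Since $M$ is $C^1$, we can choose a closed cube $Q_0\subset I$ centred at $y$ such that:

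- $M\cap Q_0$ is compact;
- $z\mapsto z_J$ is injective on $M\cap Q_0$ for every basis $J$;
- for every circuit $\Gamma$ and all $z,z'\in M\cap Q_0$,
$$\Big|\sum_{i\in\Gamma}c_i(z_i-z_i')\Big|\le\frac{\|z-z'\|_\infty}{2n}.\tag{7}$$

Choose a smaller open cube $Q_1$ centred at $y$ whose projection on each basis $J$ is contained in the projection of $M\cap Q_0$.

**Step 1: If $A(\pi)\subset Q_1$, then $A(\pi)$ is a single point.** Let $J$ be a basis and let $t\in\prod_{j\in J}A_j(\pi)$. Take $z\in M$ with $z_J=t$. By (CO), choose $y^\varepsilon\in M\cap A(\pi+\varepsilon\delta_z)$. For $j\in J$, the value $t_j$ is optimal for $\pi$ and uniquely optimal for $\delta_z$, so $y_j^\varepsilon=t_j$. Any limit point as $\varepsilon\to0$ lies in $A(\pi)\subset Q_1$, and hence in the compact set $M\cap Q_0$. Therefore $M\cap A(\pi)$ projects onto $\prod_{j\in J}A_j(\pi)$ for every basis $J$.

Put $\Delta_i=\operatorname{diam}A_i(\pi)$ and $\Delta=\max_i\Delta_i$. By (M1), an index attaining the maximum lies in a circuit $\Gamma$ with $|\Gamma|\ge3$. Put $\Sigma=\sum_{i\in\Gamma}|c_i|\Delta_i$, so that $\Sigma\ge\Delta$.

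For $k\in\Gamma$, the set $\Gamma\setminus\{k\}$ extends to a basis. So there are $z,z'\in M\cap A(\pi)$ with $c_i(z_i-z_i')=|c_i|\Delta_i$ for all $i\in\Gamma\setminus\{k\}$. By (7),
$$\Sigma-2|c_k|\Delta_k\le\Delta/(2n).$$
Summing over $k\in\Gamma$ gives $\Delta\le(|\Gamma|-2)\Sigma\le\Delta/2$. Hence $\Delta=0$.

Write $A(\pi)=\{T(\pi)\}$ in this case. By (CO), $T(\pi)\in M$. By upper semicontinuity, $T$ is continuous in the masses of $\pi$.

**Step 2: The map $T$ covers a fixed neighbourhood of $y$.** Fix a basis $J$. For small $r>0$ there are points $x^\tau\in M\cap Q_1$ with $x^\tau_J=y_J+r\tau$, one for each $\tau\in\{\pm1\}^J$. Call this set of points $X_0$. Let $Q\subset Q_1$ be an open cube centred at $y$ with half-width at most $r/2$, and put $U=M\cap Q$.

Now let $X\supset X_0$ be any finite subset of $M$. Every measure on $X_0$ has $A(\pi)\subset Q_1$. By compactness and upper semicontinuity, for some $\eta>0$ the same holds on the open convex cone
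$$\Omega_1=\{\pi\in(0,\infty)^X:\ \pi(X\setminus X_0)<\eta\,\pi(X_0)\}.$$
On $\Omega_1$, each $T_i$ is continuous with convex level sets, so it is monotone along segments. Hence $\Omega=\Omega_1\cap T^{-1}(Q)$ is an open convex cone.

For $\theta\in[-1,1]^J$, let $\pi^\theta$ give mass $\prod_{j\in J}(1+\tau_j\theta_j)/2$ to $x^\tau$. If $\theta_j=\pm1$, all atoms have $j$-th coordinate $y_j\pm r$, so $T_j(\pi^\theta)=y_j\pm r$. Add a sufficiently small fixed mass at every point of $X$. The measures then lie in $\Omega_1$ and still satisfy $\pm(T_j-y_j)>r/2$ on the faces $\theta_j=\pm1$.

By the Poincaré–Miranda theorem, $T_J$ takes every value in the cube of half-width $r/2$ about $y_J$. Since $z\mapsto z_J$ is injective on $M\cap Q_0$, we obtain $T(\Omega)=U$. The set $U$ does not depend on $X$.

**Step 3: From optimal forecasts to losses.** By Lemma 3, the level hyperplanes of $T:\Omega\to U$ have their equations in a space $H\subset(\mathbb R^X)^*$ of dimension $d+1$. In particular, $T(\pi+w)=T(\pi)$ whenever $w\in H^\perp$ and both measures lie in $\Omega$.

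Let $\lambda_i(t)\in(\mathbb R^X)^*$ be the restriction of $\ell_i(t,\cdot)$ to $X$. The concave function $R_i(\pi)=\min_t\lambda_i(t)[\pi]$ has the continuous supergradient $\lambda_i(T_i(\pi))$ on $\Omega$. It is therefore differentiable with this gradient.

Fix $w\in H^\perp$. For $\pi$ in a small ball and a small fixed $\varepsilon>0$,
$$R_i(\pi+\varepsilon w)-R_i(\pi)=\varepsilon\,\lambda_i(T_i(\pi))[w].$$
The gradient of the left side is $\lambda_i(T_i(\pi+\varepsilon w))-\lambda_i(T_i(\pi))=0$. So $\lambda_i(T_i(\pi))[w]$ is locally constant, and hence constant on $\Omega$. It follows that $\lambda_i(t)-\lambda_i(s)\in H$ for all $s,t\in z_i(U)$.

Thus the restriction of $F_U$ to $X$ has dimension at most $d+1$. Any $d+2$ independent functions on $M$ remain independent on some finite $X\supset X_0$. Hence $\dim F_U\le d+1$. ∎
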